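\documentclass[aps,pre,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Parisi formula and hierarchy of states in the random active path model at infinite depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random active path model describes a deep network with binary synapses whose paths are activated independently at random. Huang and Goudarzi asked whether it becomes a random energy model at infinite depth or develops a hierarchical organization, and conjectured that its paramagnetic phase generalizes poorly. We solve the model for networks built from modules of at least $D$ layers, with arbitrary skip connections between modules. Each sample activates a number of paths of order one, with independent $\pm1$ inputs, and the loss is convex and Lipschitz. At every positive temperature, with or without a teacher, the free energy is given by a Parisi formula up to an error $O(D^{-1/5})$, uniformly in the width and the architecture. With a teacher, and under a nondegeneracy condition, the formula also determines which modules are learned and the test loss. For the original Hamiltonian with independent inputs and a fixed number of modules, we find the possible overlaps as $D\to\infty$. A plain stack of layers breaks replica symmetry at most once. If inputs also enter at intermediate depths, and longer paths are sufficiently rare, the states form an ultrametric tree whose number of levels can be arbitrarily large.
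\end{abstract}
\maketitle

\section{Introduction}

Deep neural networks are trained by minimizing a loss in a very large number of variables, and the structure of this loss is still poorly understood. One approach writes the output of a ReLU network as a sum over active paths and treats their activation as random. The loss then becomes a spin glass Hamiltonian~\cite{Lecun,Chau}. In those works it is further replaced by the spherical $p$-spin model, and the wiring of the network is lost.

Huang and Goudarzi~\cite{HG} kept the wiring. In their random active path (RAP) model the spins are binary synapses, each active path couples the synapses along it, and dilution makes paths rarer. They studied four layers by the cavity method and by simulation, and left two questions open. The first concerns infinite depth: does the model become Derrida's random energy model (REM)~\cite{REM}, or are its energy levels organized hierarchically? The second is their conjecture that the paramagnetic phase, reached at strong dilution, generalizes poorly.

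We answer the first question at the level of the free energy and the overlaps, and the second at large depth. We keep the assumption that paths are activated independently, and extend the model in three ways. The network consists of deep modules, any of which a path may skip. There is a training set, possibly labeled by a teacher, in which each sample activates a number of paths of order one. The Hamiltonian is the training loss, for any convex Lipschitz loss function.

Theorem~\ref{thm:F} gives the free energy at all positive temperatures, with an error controlled by the depth of the shallowest module. Theorem~\ref{thm:gen} shows, under a nondegeneracy condition, that the student copies the teacher on the paths inside an optimal set of modules and is uncorrelated with it on the other paths. Theorem~\ref{thm:states} describes the overlaps for the Hamiltonian of Ref.~\cite{HG}, with independent inputs and a fixed number of modules. Both scenarios of Ref.~\cite{HG} occur. A plain stack behaves as a REM. With inputs at intermediate depths, dilution can turn one step of replica symmetry breaking into many.

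Our Parisi functional comes from the theory of the generalized REM (GREM)~\cite{GREM}. Bolthausen and Kistler solved nonhierarchical and nonlinear versions of the GREM~\cite{BK1,BK2,BK3}. The closest earlier result is that of Kistler and Sebastiani~\cite{KS}, who combined the two. In these models the energies are built from independent variables by definition. In the physics literature, the REM and GREM have been related to diluted models, codes and hierarchical $p$-spin models at large $p$~\cite{DM,Sourlas,Saakian,Merhav,OTT}, and Yoshino~\cite{Yoshino} predicted depth-dependent replica symmetry breaking in deep perceptron networks. Recent rigorous formulas treat Gaussian multi-species models~\cite{CIM}, Gaussian pair interactions with a variance profile~\cite{ALMP}, and diluted models whose interactions choose their sites uniformly~\cite{OAI,Pan}. They do not cover sparse binary interactions along the paths of a network.

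Three further ingredients are needed for a network. The first is a deterministic inequality, valid at every width, by which path signs decorrelate exponentially in the distance between two weight configurations modulo gauge transformations. The second is a concavity argument that controls the configurations correlated with the teacher. The third is a count of replicas showing that the parity relations among weight configurations, which are absent in the GREM, do not survive in the Gibbs measure.

In Sec.~\ref{sec:model} we define the model and state the results, which we discuss in Sec.~\ref{sec:disc}. The proofs are in the appendices.

\section{A random active path model at large depth}
\label{sec:model}

The network has width $n\ge2$ and consists of $J$ modules, indexed by $[J]=\{1,\dots,J\}$. Module $j$ is a stack of $D_j$ weight matrices in $\{\pm1\}^{n\times n}$, and $D=\min_jD_j$. A \emph{route} is a nonempty set $S\subset[J]$, the set of modules that a path traverses. Let $W^1,\dots,W^k$ be the matrices of these modules, listed module by module in increasing order of $j$. A path on the route $S$ is a sequence of units $a=(i_0,\dots,i_k)\in[n]^{k+1}$, with $i_0$ at the output end. We define its sign, and the mean sign on the route, by
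\begin{equation}
\sigma_a(W)=\prod_{l=1}^kW^l_{i_{l-1}i_l},\qquad t_S(W)=\frac1{n^{k+1}}\sum_{a\text{ on }S}\sigma_a(W).
\end{equation}
We write $WW'$ for the entrywise product of two configurations. Thus $t_S(WW')$ is their overlap on the paths of the route $S$.

Flipping all weights attached to a unit in the interior of a module changes no $\sigma_a$. We identify configurations related by such gauge transformations. The configuration space is then a group $\Omega=\prod_j\Omega_j$, with $|\Omega_j|=2^{N_j}$ and $N_j=n^2D_j-n(D_j-1)$. We put $N=\sum_jN_j$, $s_j=N_j/N$ and $s(U)=\sum_{j\in U}s_j$.

A sample has a random number $K$ of active paths, where $\E e^{\lambda K}<\infty$ for all $\lambda$. Independently for each path, a route $S_a$ is drawn from a law $\Lambda$, the path is drawn uniformly on that route, and it receives a uniform input $v_a=\pm1$. The output and the label are
\begin{equation}
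y(W)=\sum_av_a\sigma_a(W),\qquad Y=\eta\,y(W^*)+\zeta .
\end{equation}
Here $\zeta$ is bounded independent noise, $W^*$ is a fixed teacher, and $\eta\in\{0,1\}$ switches the teacher off or on. For $M=\alpha N$ independent samples and a convex $1$-Lipschitz function $\ell$, we set
\begin{equation}\label{eq:H}
\cH(W)=\sum_{\mu=1}^M\ell\bigl(y_\mu(W)-Y_\mu\bigr),\qquad Z=\sum_{W\in\Omega}e^{-\beta\cH(W)},\qquad F=\frac1N\E\ln Z .
\end{equation}

In Ref.~\cite{HG} a path is active with probability $\prod_l\xi_l(1-p_l)$, where $\xi_l$ and $p_l$ are the activation and dilution probabilities of the layers it crosses. We use the version of this rule in which paths are drawn with replacement. The parameters $\xi_l$ and $p_l$ therefore enter only through the number of active paths on each route. The Hamiltonian $-\sum_av_a\sigma_a(W)$ of Ref.~\cite{HG} is the case $J=K=1$, in two variants.
\begin{itemize}
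\item \emph{Independent inputs} correspond to $\eta=0$, $\zeta=0$ and $\ell(x)=-x$.
\item \emph{Shared inputs}, for which $v_a$ depends only on the input unit of $a$, can be written as $v_a=\sigma_a(W^*)$. Up to a constant, they correspond to $\eta=1$, $\zeta=0$ and $\ell(x)=|x|$, which give $\cH=\sum_a(1-\sigma_a(WW^*))$.
\end{itemize}
Our main example with $J>1$ is the \emph{chain}. Its routes are $S_j=\{1,\dots,j\}$, with probabilities $\Lambda_j>0$, so that inputs enter below every module.

We now define the Parisi functional. The \emph{type} of a sample is $\tau=(K,(S_a,v_a)_{a\le K},\zeta)$. For $u\in\{\pm1\}^K$ let
\begin{equation}
L_\tau(u)=\ell\Bigl(\sum_av_a(u_a-\eta)-\zeta\Bigr).
\end{equation}
Fix a set $B\subset[J]$ of modules, to be thought of as learned, and numbers $m_j\in(0,1]$ for $j\notin B$. A path is \emph{free} if $S_a\not\subset B$, and it then has the exponent $m_a=\max_{j\in S_a\setminus B}m_j$. Start from $-\beta L_\tau(u)$, with $u_a=1$ on the paths that are not free. Eliminate the free variables one by one, in order of decreasing $m_a$, by
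\begin{equation}\label{eq:T}
f\ \longmapsto\ \frac1{m_a}\ln\Bigl(\frac12\sum_{u_a=\pm1}e^{m_af}\Bigr).
\end{equation}
Steps with equal exponents commute. Calling the result $\Phi_\tau(B,m)$, we define
\begin{equation}\label{eq:P}
\cP(B,m)=\sum_{j\notin B}\frac{s_j\ln2}{m_j}+\alpha\,\E\Phi_\tau(B,m),\qquad \cP(B)=\inf_m\cP(B,m).
\end{equation}

\begin{theorem}[Free energy]\label{thm:F}
There is a constant $C$, depending only on $\beta\in(0,\infty)$, $\ell$, the laws of $K$ and $\zeta$, and an upper bound on $\alpha$, such that for all $n\ge2$, $J$, $(D_j)$, $\Lambda$ and $W^*$,
\begin{equation}
|F-\cP(\emptyset)|\le CD^{-1/5}\quad\text{if }\eta=0,\qquad
\Bigl|F-\max_{B\subset[J]}\cP(B)\Bigr|\le CD^{-1/5}\quad\text{if }\eta=1 .
\end{equation}
\end{theorem}

The width may stay fixed or grow at any rate, and so may the number of modules. No ordering of the $m_j$ is imposed in Eq.~(\ref{eq:P}). The minimization itself arranges the modules into a hierarchy.

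The maximizing set $B$ determines the generalization ability. The test loss of $W$ is the mean of $\ell(y(W)-Y)$ over a fresh sample. Let $\mathcal E(B)=\E L_\tau(u)$, where the $u_a$ are independent uniform signs on the free paths and equal $1$ on the others. In particular, $\mathcal E(\emptyset)$ is the loss obtained by guessing every path sign at random. Let
\[
\kappa=\E\bigl[\tfrac12\ell(2-\zeta)+\tfrac12\ell(-2-\zeta)-\ell(-\zeta)\bigr]\ge0 .
\]

\begin{theorem}[Generalization]\label{thm:gen}
Let $\eta=1$, $\Prob(K=1)>0$ and $\kappa>0$. There are $c,C>0$, depending on the same quantities as in Theorem~\ref{thm:F} and on a positive lower bound on $\alpha$, such that the following holds for $D\ge C$. With probability at least $1-\exp(-cND^{-2/5})$ over the samples and a configuration $W$ drawn from the Gibbs measure, there is a set $B$ with $\cP(B)\ge\max_{B'}\cP(B')-CD^{-1/5}$ and
\begin{equation}\label{eq:gen}
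\sum_{S\subset B}\Lambda_S\bigl(1-t_S(WW^*)\bigr)\le CD^{-1/5},\qquad |t_S(WW^*)|\le1/D\quad\text{for all }S\not\subset B .
\end{equation}
The test loss of $W$ is then within $CD^{-1/5}$ of $\mathcal E(B)$.
\end{theorem}

If $B=\emptyset$ is the maximizer by a fixed margin, a deep student is asymptotically no better than a random guess. This is so in the paramagnetic phase, where all $m_j=1$, as conjectured in Ref.~\cite{HG}. It is equally so when some $m_j<1$. Freezing of the weights therefore does not by itself indicate learning. For shared inputs the thresholds are explicit.

\begin{corollary}\label{cor:shared}
Let $K=1$, $\eta=1$, $\zeta=0$ and $\ell(x)=|x|$, and put $g=\ln[2/(1+e^{-2\beta})]$. Then Theorems~\ref{thm:F} and~\ref{thm:gen} hold with $\cP(B)$ replaced by
\begin{equation}
f(B)=s(B^c)\ln2-\alpha g\sum_{S\not\subset B}\Lambda_S .
\end{equation}
\end{corollary}

For a plain stack, dilute one layer, so that $\alpha=\alpha_0(1-p)$, and suppose that $\alpha_0g>\ln2$. At infinite depth there is a first-order transition at
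\begin{equation}
p_c=1-\frac{\ln2}{\alpha_0g},
\end{equation}
where the test loss jumps from $0$ to $1$. This is the threshold familiar from random codes~\cite{Sourlas}. It decreases when the temperature rises or the activation probability falls, as observed at four layers in Ref.~\cite{HG}. In a chain with $\Lambda_j/s_j$ strictly decreasing, module $j$ is learned when $\alpha g\Lambda_j>s_j\ln2$ and is not learned when $\alpha g\Lambda_j<s_j\ln2$. As $\alpha$ decreases, the modules are lost one at a time, starting with the one farthest from the output.

Finally, we describe the states for independent inputs, $\cH=-\sum_av_a\sigma_a(W)$, in an arbitrary architecture. We consider only routes with $\Lambda_S>0$. Put $\theta=\tanh\beta$ and
\begin{equation}
I(e)=\frac{1+e}2\ln(1+e)+\frac{1-e}2\ln(1-e),\qquad
\Sigma_{\mathbf e}(U)=s(U)\ln2-\alpha\sum_{S\subset U}\Lambda_SI(e_S).
\end{equation}
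As shown in Appendix~\ref{app:states},
\begin{equation}\label{eq:lin}
\cP(\emptyset)=\max\Bigl\{\Sigma_{\mathbf e}([J])+\alpha\beta\sum_S\Lambda_Se_S\ :\ \Sigma_{\mathbf e}(U)\ge0\text{ for all }U\subset[J]\Bigr\},
\end{equation}
and the maximizer $\mathbf e=(e_S)$ is unique, with $0<e_S\le\theta$. We call $U$ \emph{tight} if $\Sigma_{\mathbf e}(U)=0$ at the maximizer. The empty set is tight.

\begin{theorem}[Organization of the states]\label{thm:states}
Let $K=1$, $\eta=0$, $\zeta=0$ and $\ell(x)=-x$. Fix $J$, $\Lambda$ and $\beta$. Let $D\to\infty$ with arbitrary $n\ge2$, while $\alpha$ and the $s_j$ tend to positive limits, at which Eq.~(\ref{eq:lin}) is evaluated. Let $W,W'$ be two replicas, let $q_S=t_S(WW')$, and let $\Prob$ be the joint law of the disorder and the replicas.
\begin{enumerate}
\item[(i)] With probability tending to one, there is a tight set $U$ such that $q_S=1-o(1)$ for $S\subset U$ and $q_S=o(1)$ for $S\not\subset U$.
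\item[(ii)] $(1-\theta^2)e_S/\theta-o(1)\le\Prob(q_S<1/2)\le e_S/\theta+o(1)$. If $e_S=\theta$, then $q_S\to0$ in probability.
\item[(iii)] If $e_S<e_{S'}$, then $\liminf\Prob(q_S>1/2,\ q_{S'}<1/2)>0$.
\end{enumerate}
\end{theorem}

In the chain, (i) says that two replicas agree on the routes $S_1,\dots,S_X$ and are uncorrelated on the longer ones, for some splitting depth $X\in\{0,\dots,J\}$. The quantity $1-q_S$ satisfies the triangle inequality. Hence three replicas are ultrametric, $X_{13}\ge\min(X_{12},X_{23})$, with probability tending to one.

\begin{corollary}\label{cor:chain}
Consider the chain in the setting of Theorem~\ref{thm:states}.
\begin{enumerate}
\item[(a)] Suppose that $J=1$ or that $\Lambda_j/s_j$ is strictly increasing. Then $I(e_{S_j})=\min\{I(\theta),(\ln2)/\alpha\}$ for all $j$, and $\Prob(X\in\{0,J\})\to1$. If $\alpha I(\theta)>\ln2$, both values have probability bounded away from zero. Otherwise $\Prob(X=0)\to1$.
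\item[(b)] Suppose that $\Lambda_j/s_j$ is strictly decreasing, and let $k$ be the number of $j$ with $\alpha\Lambda_jI(\theta)>s_j\ln2$. Then $I(e_{S_j})=\min\{I(\theta),(s_j\ln2)/(\alpha\Lambda_j)\}$ and $\Prob(X\le k)\to1$. Each of the values $X=0,1,\dots,k$ has probability bounded away from zero.
\end{enumerate}
\end{corollary}

Case (a) is the REM. It freezes exactly where the paramagnetic entropy $\ln2+\alpha(\ln\cosh\beta-\beta\tanh\beta)$ of Ref.~\cite{HG} vanishes, with $\alpha$ counted per gauge-invariant bit. Case (b) is $k$-step replica symmetry breaking, with $k=J$ for large $\alpha$.

Dilution selects between the two cases. If the modules are identical and inputs enter each at the same rate, then $\Lambda_j\propto x^j$, where $x=\prod_ln\xi_l(1-p_l)$ is the mean number of active continuations of a path through one module. The network is a REM for $x>1$. For $x<1$ it is hierarchical, given enough samples.

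\section{Discussion}
\label{sec:disc}

Depth alone does not create a hierarchy in the RAP model. In a plain stack every path crosses every layer, and a macroscopic change of the weights, modulo gauge, randomizes all path signs at once. A hierarchy needs paths that avoid some layers. Skip connections provide them. So do fixed biases in the setting of Theorem~\ref{thm:states}, because the random label of a sample supplies the sign $v_a$. The modules near the output then freeze first if the short paths are numerous enough, and dilution favors short paths.

The results have several limitations. They say nothing quantitative about four layers, and we do not expect the exponent $1/5$ to be optimal. Activation and dilution act independently on each path, so neither input-dependent gates nor the permanent deletion of a synapse is covered. We bound the probabilities of the overlap values without computing them, and we do not study the statistics of individual energy levels. The hierarchy is proved only for the linear loss. It would also be interesting to know whether the low-energy states of the hierarchical regime are easier to reach by training than those of the REM regime.

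\appendix

\section{Gauge method to decorrelate the paths}
\label{app:gauge}

In the proofs of Theorems~\ref{thm:F} and~\ref{thm:gen}, $c$ and $C$ denote positive constants with the dependence stated there. Since $|F|$ and $|\cP(B)|$ are bounded by such a constant, we may assume that $D$ is large. We use $N_j\ge n^2D_j/2\ge2D$, which gives $J\le N/(2D)$.

Let $\mathcal G_j$ be the group of stacks $(\chi_{l-1}\chi_l^{\mathsf T})_{l\le D_j}$ with $\chi_0,\dots,\chi_{D_j}\in\{\pm1\}^n$. The gauge transformations form its subgroup with $\chi_0=\chi_{D_j}=\mathbf 1$. Let $d_j(W)$ be the Hamming distance from module $j$ of $W$ to $\mathcal G_j$, divided by $n^2$. It is well defined on $\Omega_j$, and $d_j(WW')\le d_j(W)+d_j(W')$. Part (a) below is in the spirit of Cheeger inequalities for signed graphs~\cite{Trevisan,BSS}.

\begin{lemma}\label{lem:gauge}
(a) For every $W$ and $S$, $|t_S(W)|\le\exp\bigl(-\frac1{10}\sum_{j\in S}d_j(W)\bigr)$.

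(b) For $0\le A\le D/2$, at most $\exp\bigl(N_j[2/D+2h(A/D)]\bigr)$ elements of $\Omega_j$ have $d_j\le A$. Here $h$ is the binary entropy.
\end{lemma}

\begin{proof}
(a) Let $Q$ be a sign matrix, $b\in\mathbb R^n$ and $b'=Qb/n$. Write $\|b\|^2=\operatorname{avg}_kb_k^2$. Then
\[
\Delta:=\|b\|^2-\|b'\|^2=\operatorname{avg}_{i,k}(Q_{ik}b_k-b'_i)^2 .
\]
Let $\bar b=\operatorname{avg}_k|b_k|$. Since the mean minimizes the quadratic deviation,
\[
\operatorname{avg}_k(|b_k|-\bar b)^2\le\operatorname{avg}_{i,k}(|b_k|-|b'_i|)^2\le\Delta .
\]
Let $E$ be the set of $(i,k)$ with $Q_{ik}\ne\operatorname{sgn}b'_i\operatorname{sgn}b_k$, where $\operatorname{sgn}0=1$, and let $\phi=|E|/n^2$. On $E$ we have $|Q_{ik}b_k-b'_i|\ge|b_k|$. The triangle inequality gives
\[
\bar b\sqrt\phi\le\bigl(\operatorname{avg}1_Eb_k^2\bigr)^{1/2}+\bigl(\operatorname{avg}1_E(|b_k|-\bar b)^2\bigr)^{1/2}\le2\sqrt\Delta .
\]
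Hence $\phi\|b\|^2\le\phi(\bar b^2+\Delta)\le5\Delta$, and so $\|b'\|\le e^{-\phi/10}\|b\|$.

Apply this along the route to the vectors $b^{l-1}=W^lb^l/n$, starting from $\mathbf 1$ at the input end. The choice $\chi_l=\operatorname{sgn}b^l$ shows that the fractions $\phi$ of the layers of module $j$ add up to at least $d_j(W)$. Finally, $|t_S(W)|\le\|b^0\|$.

(b) The gauge subgroup has index at most $2^{2n}$ in $\mathcal G_j$, and $2n\ln2\le2N_j/D$. A Hamming ball of radius $An^2$ has at most $\exp(n^2D_jh(A/D_j))\le\exp(2N_jh(A/D))$ points.
\end{proof}

From now on,
\[
A=10\ln D,\qquad\varepsilon=1/D,\qquad\delta=2/D+2h(A/D).
\]
Thus $|t_S(W)|\le\varepsilon$ as soon as $d_j(W)>A$ for one $j\in S$. For large $D$ we have $\ln^2D/D\le\delta\le C\ln^2D/D$, so $\delta N\ge J\ln^2D$ and $2^J\le e^{\delta N}$.

For a nonempty set $\cC\subset\Omega$, let $Z(\cC)$ be the partition function restricted to $\cC$.

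\begin{lemma}\label{lem:conc}
For $|\lambda|\le1$, $\ \E\exp\bigl(\lambda[\ln Z(\cC)-\E\ln Z(\cC)]\bigr)\le e^{CN\lambda^2}$.
\end{lemma}

\begin{proof}
Removing sample $\mu$ changes $\ln Z(\cC)$ by at most $V_\mu=\beta(|\ell(0)|+\|\zeta\|_\infty+2K_\mu)$. If the samples are revealed one by one, the $\mu$th martingale difference is therefore bounded by $V_\mu+\E V_\mu$. This bound is independent of the past and has all exponential moments. Now use $e^x\le1+x+x^2e^{|x|}$.
\end{proof}

We treat $\eta=0$ and $\eta=1$ with one notation. If $\eta=1$, the substitutions $W\to WW^*$ and $v_a\to v_a\sigma_a(W^*)$ let us assume that all teacher weights equal $1$, and we put $u_a(W)=\sigma_a(W)$. If $\eta=0$, we use only $B=\emptyset$, put $u_a(W)=v_a\sigma_a(W)$, and replace the $v_a$ in the type by $1$. By symmetry this does not change $\Phi_\tau(\emptyset,m)$. In both cases $\cH(W)=\sum_\mu L_{\tau_\mu}(u^\mu(W))$. Given the types, different paths are independent, and
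\begin{equation}\label{eq:law}
\E u_a(W)=\eta\,t_{S_a}(W),\qquad\E u_a(W)u_a(W')=t_{S_a}(WW').
\end{equation}

\section{Entropy form of the Parisi functional}
\label{app:dual}

The duality in this appendix is of the kind found in Refs.~\cite{BK2,BK3,KS}. We prove the form that we need.

Fix $B$. A \emph{strategy} $\nu$ assigns, measurably, to each type $\tau$ a law $\nu_\tau$ of the signs of the free paths. The other signs equal $1$. For $U\subset B^c$, let $\nu^U_\tau$ be the marginal on the free paths with $S_a\subset B\cup U$, and let $\cI_\nu(U)=\E\,\KL(\nu^U_\tau\,\|\,\text{uniform})$. We call $\nu$ \emph{admissible} if $\alpha\cI_\nu(U)\le s(U)\ln2$ for all $U\subset B^c$. We set
\[
G(\nu)=s(B^c)\ln2-\alpha\cI_\nu(B^c)-\alpha\beta\,\E_\nu L .
\]

Given $m$, list $B^c$ as $j_1,\dots,j_{J'}$ so that $m_{j_i}$ is nondecreasing, and let $U_i=\{j_1,\dots,j_i\}$. The \emph{rank} of a path is the least $i\ge0$ with $S_a\subset B\cup U_i$. A path of rank $i\ge1$ has $j_i\in S_a$ and $m_a=m_{j_i}$.

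\begin{lemma}\label{lem:dual}
$\cP(B)=\sup\{G(\nu):\nu\text{ admissible}\}$.
\end{lemma}

\begin{proof}
Fix $m$, and put $b_i=1/m_{j_i}$ and $x_i=\cI_\nu(U_i)-\cI_\nu(U_{i-1})$. Order the free paths of each type by rank. By the chain rule, $x_i$ is the expected sum, over the paths of rank $i$, of the nonnegative terms $\ln2-H(u_a\mid\text{earlier signs})$, where $H$ is the Shannon entropy. The right side of Eq.~(\ref{eq:T}) is the maximum, over laws $p$ of $u_a$, of $\E_pf-\KL(p\,\|\,\text{uniform})/m_a$. Iterating gives $\E\Phi_\tau=\max_\nu\{-\beta\E_\nu L-\sum_ib_ix_i\}$, that is,
\begin{equation}\label{eq:lag}
\cP(B,m)=\max_\nu\Bigl\{G(\nu)+\sum_i(b_i-1)(s_{j_i}\ln2-\alpha x_i)\Bigr\}.
\end{equation}
With $b_{J'+1}=1$, the last sum equals $\sum_i(b_i-b_{i+1})[s(U_i)\ln2-\alpha\cI_\nu(U_i)]$. It is nonnegative for admissible $\nu$, so $\cP(B)\ge\sup G$.

Conversely, $G$ is concave and bounded. The constraints indexed by $U\ne\emptyset$ are convex, and the uniform strategy satisfies them strictly. By Lagrange duality there are $\gamma_U\ge0$ such that
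\begin{equation}\label{eq:mult}
\sup_{\nu\text{ admissible}}G(\nu)=\sup_\nu\Bigl\{G(\nu)+\sum_U\gamma_U[s(U)\ln2-\alpha\cI_\nu(U)]\Bigr\}.
\end{equation}
Choose $1/m_j=1+\sum_{U\ni j}\gamma_U$. A free path with $S_a\subset B\cup U$ has a rank $i$ with $j_i\in U$. Since conditioning reduces entropy, the chain rule gives $\cI_\nu(U)\le\sum_{i:j_i\in U}x_i$. The expression in braces in Eq.~(\ref{eq:mult}) is therefore at least the one in Eq.~(\ref{eq:lag}). Hence $\sup G\ge\cP(B,m)\ge\cP(B)$.
\end{proof}

\section{Fractional moment method to bound the free energy from above}
\label{app:upper}

We iterate the fractional moment bound that Ref.~\cite{BK2} attributes to Guerra.

\begin{lemma}\label{lem:upper}
Suppose that all $W\in\cC$ have the same restriction $w_0$ to the modules in $B$, and that $\eta|t_S(W)|\le\varepsilon$ for all $W\in\cC$ and $S\not\subset B$. Then
\begin{equation}
\frac1N\E\ln Z(\cC)\le\cP(B)-\Pi(w_0)+C\eta\varepsilon,\qquad
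\Pi(w_0)=\frac{\alpha\beta\kappa}2\,\Prob(K=1)\sum_{S\subset B}\Lambda_S\bigl(1-t_S(w_0)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix $m$. Let $\cF_i$ be generated by all types and by the paths of rank at most $i$, with their inputs. Let $w$ be the restriction of an element of $\cC$ to $B\cup U_i$, and let $Z_i(w)$ be the sum of $e^{-\beta\cH}$ over its extensions in $\cC$. For each sample, eliminate from $-\beta L_\tau$ the paths of rank greater than $i$, and evaluate the result at the signs $u_a(w)$. Let $X_i(w)$ be the sum of these values over the samples. Let $k_i$ be the total number of paths of rank $i$, and put
\[
c_i=\sum_{i'>i}\Bigl(\frac{N_{j_{i'}}\ln2}{m_{j_{i'}}}+\beta\eta\varepsilon k_{i'}\Bigr).
\]
With $m_{j_{J'+1}}=1$, we claim that
\begin{equation}\label{eq:frac}
\E[Z_i(w)^\lambda\mid\cF_i]\le e^{\lambda(X_i(w)+c_i)}\qquad\text{for }0<\lambda\le m_{j_{i+1}} .
\end{equation}
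For $i=J'$ this is an equality. Assume it for $i+1$. By Jensen's inequality it suffices to treat $\lambda=m_{j_{i+1}}$. We have $Z_i(w)^\lambda\le\sum_{w'}Z_{i+1}(w')^\lambda$, where $w'$ runs over at most $2^{N_{j_{i+1}}}$ extensions of $w$. It remains to average $e^{\lambda X_{i+1}(w')}$ over the paths of rank $i+1$.

Flipping one sign changes $-\beta L_\tau$ by at most $2\beta$, and Eq.~(\ref{eq:T}) preserves this property. If $|f(1)-f(-1)|\le2\beta$ and the sign $u$ has mean $t$, then
\[
\E e^{\lambda f(u)}=\frac{e^{\lambda f(1)}+e^{\lambda f(-1)}}2\Bigl(1+t\tanh\frac{\lambda(f(1)-f(-1))}2\Bigr)\le\frac{e^{\lambda f(1)}+e^{\lambda f(-1)}}2\,e^{\lambda\beta|t|}.
\]
By Eq.~(\ref{eq:law}), $|t|\le\eta\varepsilon$ for each path of rank $i+1$. Averaging these paths one at a time proves Eq.~(\ref{eq:frac}). At $i=0$, Jensen's inequality gives $\E\ln Z(\cC)\le\E X_0(w_0)+\E c_0$. If $B=\emptyset$, then $\E X_0=M\E\Phi_\tau$ and we are done.

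Otherwise $\eta=1$. In each sample, the paths of rank $0$ shift the argument of $\ell$ by $z=\sum v_a(u_a(w_0)-1)\in2\mathbb Z$. Let $\varphi(z)$ be the result of eliminating all free paths with this shift, so that $\varphi(0)=\Phi_\tau$.

The function $\varphi$ is concave on $2\mathbb Z$. Indeed, $\psi(z)=-\beta\ell(z-\zeta)$ is concave, and each elimination replaces $\rho=e^{m_a\psi}$ by $[\rho(z)+\rho(z-2v_a)]/2$. The ratio $[\rho(z+2)+\rho(z+4)]/[\rho(z)+\rho(z+2)]$ lies between $\rho(z+4)/\rho(z+2)$ and $\rho(z+2)/\rho(z)$. It is therefore nonincreasing in $z$, so log-concavity is preserved.

Given the routes, $z$ is symmetric and independent of $\varphi$. Hence the mean of $\varphi(z)$ is at most that of $\varphi(0)$. For a sample with $K=1$ and route $S\subset B$, the two means differ by exactly $\beta\kappa(1-t_S(w_0))/2$. Thus $\E X_0(w_0)\le M\E\Phi_\tau-N\Pi(w_0)$, and we take the infimum over $m$.
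\end{proof}

For $\eta=0$, the choice $\cC=\Omega$ gives $F\le\cP(\emptyset)$.

For $\eta=1$, partition $\Omega$ into \emph{cells} according to the set $B=\{j:d_j(W)\le A\}$ and the restriction $w_0$ of $W$ to $B$. By Lemma~\ref{lem:gauge}, there are at most $2^Je^{\delta N}\le e^{2\delta N}$ cells, and each satisfies the hypothesis of Lemma~\ref{lem:upper}. Lemma~\ref{lem:conc} with $\lambda=\sqrt\delta$ gives
\[
\E\max_{\cC}\bigl[\ln Z(\cC)-\E\ln Z(\cC)\bigr]\le\frac{2\delta N+CN\lambda^2}{\lambda}\le C\sqrt\delta N .
\]
Hence $F\le\max_B\cP(B)+C\sqrt\delta$. This proves the upper bounds in Theorem~\ref{thm:F}.

\section{Second moment method to bound the free energy from below}
\label{app:lower}

Fix $B$, with $B=\emptyset$ if $\eta=0$, and fix an admissible strategy $\nu$. Let $N'=Ns(B^c)$. Let $\cC$ consist of the $W$ that equal the identity on the modules in $B$ and have $d_j(W)>A$ for all $j\notin B$. By Lemma~\ref{lem:gauge}, $|\cC|\ge2^{N'-J}$. For $W\in\cC$, the free signs have means at most $\varepsilon$ in absolute value, and the other signs equal $1$.

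For $U\subset B^c$, let $K^U$ be the number of free paths of a sample with $S_a\subset B\cup U$, and let $u^U$ be their signs. Define
\[
\rho_U(W)=\prod_\mu2^{K^U_\mu}\nu^U_{\tau_\mu}\bigl(u^{\mu,U}(W)\bigr),\qquad\rho=\rho_{B^c} .
\]
Let $E_W$ be the event that
\[
\ln\rho_U(W)\le M\cI_\nu(U)+\sqrt\delta N\ \text{ for all }U,\qquad\cH(W)\le M\E_\nu L+\sqrt\delta N,\qquad\sum_\mu K_\mu\le M\E K+\sqrt\delta N .
\]
We estimate the first two moments of $\Theta=\sum_{W\in\cC}\rho(W)1_{E_W}$.

\emph{First moment.} Consider the tilted law under which the pairs $(\tau_\mu,u^\mu)$ are independent and $u^\mu\sim\nu_{\tau_\mu}$. Under this law, $\omega=\ln(2^{K^U}\nu^U_\tau(u^U))$ has mean $\cI_\nu(U)$ and satisfies $\omega\le K\ln2$ and $\E e^{-\omega}\le1$. Thus $\E e^{|\omega|}\le C$, uniformly in $\nu$ and $U$, and the same is true of $L$ and $K$. By Chernoff's bound, each of the at most $2^J+2$ conditions fails with tilted probability at most $e^{-c\delta N}$. Since $\delta N\ge J\ln^2D$, the tilted probability of $E_W$ is at least $1/2$.

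The true law of the free signs has density at least $(1-\varepsilon)^{\sum_\mu K_\mu}$ with respect to the uniform law. Therefore $\E[\rho(W)1_{E_W}]\ge\frac12e^{-C\varepsilon N}$, and
\begin{equation}\label{eq:first}
\E\Theta\ge2^{N'}e^{-C\sqrt\delta N}.
\end{equation}

\emph{Second moment.} For $W,W'\in\cC$, let $U=\{j\notin B:d_j(WW')\le A\}$. Call a free path inner if $S_a\subset B\cup U$, and outer otherwise. Write $\rho(W')=\rho_U(W')\rho'(W')$. Here $\rho'$ is the product over samples of the conditional density, under $\nu_\tau$, of the outer signs given the inner ones, relative to the uniform law. On $E_{W'}$, admissibility gives $\rho_U(W')\le2^{Ns(U)}e^{\sqrt\delta N}$.

For an outer path, Eq.~(\ref{eq:law}) and Lemma~\ref{lem:gauge} show that each value of $(u_a(W),u_a(W'))$ has probability at most $(1+3\varepsilon)/4$. Insert this bound in $\E[\rho(W)\rho'(W')]$. Summing over the outer signs of $W'$ removes $\rho'$. The inner signs of $W'$ then no longer appear in the integrand. Each value of an inner sign of $W$ has probability at most $(1+\varepsilon)/2$, and summing over all signs of $W$ removes $\rho$. We obtain
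\[
\E[\rho(W)\rho'(W')]\le\bigl(\E(1+3\varepsilon)^K\bigr)^M\le e^{C\varepsilon N}.
\]
By Lemma~\ref{lem:gauge}(b), for given $W$ and $U$ there are at most $e^{\delta N}2^{N'-Ns(U)}$ choices of $W'$. Summing over $W'$, $U$ and $W$ gives
\begin{equation}\label{eq:second}
\E\Theta^2\le4^{N'}e^{C\sqrt\delta N}.
\end{equation}

\emph{Conclusion.} By Eqs.~(\ref{eq:first}) and~(\ref{eq:second}) and the Paley--Zygmund inequality, $\Theta\ge\E\Theta/2$ with probability at least $e^{-C\sqrt\delta N}$. The definition of $E_W$ gives
\[
Z\ge\Theta\exp\bigl(-M\cI_\nu(B^c)-\beta M\E_\nu L-(1+\beta)\sqrt\delta N\bigr).
\]
Hence $\ln Z\ge NG(\nu)-C\sqrt\delta N$ with probability at least $e^{-C\sqrt\delta N}$. Markov's inequality and Lemma~\ref{lem:conc} with $\lambda=\delta^{1/4}$ now yield $F\ge G(\nu)-C\delta^{1/4}$. Since $\delta^{1/4}\le CD^{-1/5}$, Lemma~\ref{lem:dual} completes the proof of Theorem~\ref{thm:F}.

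\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Put $x=D^{-1/5}$, so that $\delta=o(x^2)$. By Lemma~\ref{lem:conc} and a union bound, with probability at least $1-e^{-cx^2N}$ the variable $\ln Z$ and the variables $\ln Z(\cC)$ of all cells are within $xN$ of their means. On this event, Theorem~\ref{thm:F} and Lemma~\ref{lem:upper} show that the cells with
\[
\cP(B)-\Pi(w_0)\le\max_{B'}\cP(B')-C_1x
\]
have total Gibbs weight at most $e^{-xN}$, for a large enough constant $C_1$. On every other cell, $\cP(B)\ge\max\cP-C_1x$ and $\Pi(w_0)\le C_1x$. This gives the first part of Eq.~(\ref{eq:gen}), and the second part holds on every cell.

In a fresh sample, couple the signs $u_a(W)$ with those in the definition of $\mathcal E(B)$. They differ with probability $(1-t_S(W))/2$ on a route $S\subset B$, and with probability at most $\varepsilon/2$ on the other routes. Each difference changes the loss by at most $2$.
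\end{proof}

\section{Replica counting and cavity method to determine the overlaps}
\label{app:states}

We now work in the setting of Theorem~\ref{thm:states}. A strategy is a list of means $e_S$, so Lemma~\ref{lem:dual} is Eq.~(\ref{eq:lin}). The maximizer $\mathbf e$ is unique by strict concavity. By Eq.~(\ref{eq:mult}), $e_S$ maximizes $\beta e-b_SI(e)$ for some $b_S\in[1,\infty)$. Hence $e_S=\tanh(\beta/b_S)\in(0,\theta]$. The maximum is continuous in $(\alpha,s)$, since shrinking a feasible vector toward $0$ makes the constraints with $U\neq\emptyset$ strict. Theorem~\ref{thm:F} and Lemma~\ref{lem:conc} thus give $N^{-1}\ln Z\to\cP(\emptyset)$ in probability. We write $\Sigma=\Sigma_{\mathbf e}$.

In Steps 1 and 2 we condition on the routes of the samples. We may assume that the number $M_S$ of samples on the route $S$ is $\alpha\Lambda_SN+o(N)$.

\emph{Step 1: one replica.} Let $\hat e_S(W)$ be the average of $u_a(W)$ over the samples on the route $S$. The vector $\hat{\mathbf e}$ has polynomially many possible values in $N$. Fix such a value $\mathbf x$ and a set $U$. The expected number of configurations of the modules in $U$ with $\hat e_S=x_S$ for all $S\subset U$ is at most $\exp(N\Sigma_{\mathbf x}(U)+o(N))$. By Markov's inequality, a bound of the same form holds for the actual numbers, for all $\mathbf x$ and $U$, with probability tending to one.

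Then every attained $\mathbf x$ satisfies the constraints of Eq.~(\ref{eq:lin}) up to $o(1)$. Its contribution to $Z$ is at most $\exp\bigl(N[\Sigma_{\mathbf x}([J])+\alpha\beta\sum_S\Lambda_Sx_S]+o(N)\bigr)$. By compactness and uniqueness of the maximizer, the Gibbs measure concentrates on configurations with $\hat{\mathbf e}=\mathbf e+o(1)$, for a suitable deterministic $o(1)$. We call these configurations typical. With probability tending to one, each has Gibbs weight $\exp(-N\Sigma([J])+o(N))$.

\emph{Step 2: $r$ replicas.} Fix $r\ge2$ and a tuple $W_1,\dots,W_r$. For $T\subset[r]$ let $W_T=\prod_{i\in T}W_i$, and regard subsets as vectors in $\mathbb F_2^r$. Among the numbers $2^iA$ with $0\le i\le J2^r$, let $A'$ be the smallest such that no $d_j(W_T)$ lies in $(A',2A']$. It exists by the pigeonhole principle. By subadditivity,
\[
V_j=\{T:\ |T|\text{ even},\ d_j(W_T)\le A'\}
\]
is a subspace. Put $V_S=\bigcap_{j\in S}V_j$, and let $r_j$ and $r_S$ be the codimensions of $V_j$ and $V_S$. Then $r_S\ge\max_{j\in S}r_j$.

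Choose $r_j$ replicas that form a basis modulo $V_j$. On module $j$, every other replica is a product of some of these and of an element with $d_j\le A'$. By Lemma~\ref{lem:gauge}(b), the number of tuples with given $A'$ and $(V_j)$ is at most $\exp(N\ln2\sum_js_jr_j+o(N))$.

Let $p_S$ be the law of $(u_a(W_1),\dots,u_a(W_r))$ for a sample on the route $S$. Its Fourier coefficient $\hat p_S(T)$ equals $t_S(W_T)$ for even $|T|$ and $0$ for odd $|T|$. In particular, $|\hat p_S(T)|\le\varepsilon$ for $T\notin V_S$. Let $\nu_S$ be the empirical law of the same vector over the $M_S$ samples. The family $(\nu_S)$ has polynomially many possible values, and each has probability at most $\exp(-\sum_SM_S\KL(\nu_S\|p_S))$. Define
\begin{equation}
\Gamma=\ln2\sum_js_jr_j-\alpha\sum_S\Lambda_S\KL(\nu_S\|p_S)-r\Sigma([J]).
\end{equation}
For fixed $\gamma>0$, the expected number of tuples with $\Gamma\le-\gamma$ is then at most $\exp(N[r\Sigma([J])-\gamma]+o(N))$. By Markov's inequality and Step 1, with probability tending to one, $r$ replicas are all typical and have $\Gamma\ge-o(1)$.

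Take any sequence of such tuples. Pass to a subsequence along which the $V_j$ are constant and $p_S,\nu_S$ converge, and keep the same letters for the limits. Then $\hat p_S$ vanishes outside $V_S$, and every coordinate has mean $e_S$ under $\nu_S$. Lower semicontinuity of the relative entropy gives $\Gamma\ge0$.

Choose a basis $R_S\subset[r]$ modulo $V_S$. The marginal of $p_S$ on $R_S$ is uniform, so
\begin{equation}\label{eq:KL}
\KL(\nu_S\|p_S)\ge r_SI(e_S).
\end{equation}
Equality requires two things: the coordinates in $R_S$ are independent under $\nu_S$, and $\nu_S$ and $p_S$ have the same conditional law given these coordinates. With $U_i=\{j:r_j\le i\}$, Eq.~(\ref{eq:KL}) and $r_S\ge\max_{j\in S}r_j$ give
\begin{equation}
0\le\Gamma\le\sum_{i=0}^{r-1}\bigl[\Sigma([J])-\Sigma(U_i)\bigr]-r\Sigma([J])=-\sum_{i=0}^{r-1}\Sigma(U_i)\le0 .
\end{equation}
Hence every $U_i$ is tight, and Eq.~(\ref{eq:KL}) is an equality.

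For $i\notin R_S$ there is a unique $T\subset R_S$ with $T\cup\{i\}\in V_S$, and $|T|$ is odd. Under $p_S$, the conditional mean of $u_i$ given the coordinates in $R_S$ is $\hat p_S(T\cup\{i\})\prod_{l\in T}u_l$. Averaging under $\nu_S$ gives
\[
e_S=\hat p_S(T\cup\{i\})\,e_S^{|T|}.
\]
Since $0<e_S<1$, this forces $|T|=1$ and $\hat p_S(T\cup\{i\})=1$. So $p_S$ is the law obtained by partitioning the replicas into classes and giving the classes independent uniform signs.

The subsequence was arbitrary. Therefore, with probability tending to one, each route $S$ partitions the replicas so that $t_S(W_T)=1-o(1)$ if $T$ meets every class in an even number of replicas, and $t_S(W_T)=o(1)$ for all other even $T$. For $r=2$, the two replicas share a class exactly when $r_S=1$, that is, when $S$ lies in the tight set $U_1$. This proves (i).

\emph{Step 3: adding one path.} Let $a$ be a fresh path on the route $S$, and let $z_S=\langle\sigma_a\rangle$ be its Gibbs mean. If we add this path to the Hamiltonian with input $v$, the Gibbs mean of $v\sigma_a$ becomes $(\theta+vz_S)/(1+\theta vz_S)$. Its average over $v$ is $\theta(1-z_S^2)/(1-\theta^2z_S^2)$. Step 1 for $M+1$ samples, together with exchangeability of the samples, gives
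\begin{equation}\label{eq:cav}
\frac{e_S}\theta+o(1)=\E\frac{1-z_S^2}{1-\theta^2z_S^2}=1-(1-\theta^2)\sum_{k\ge1}\theta^{2k-2}\,\E z_S^{2k}.
\end{equation}
We have $\E z_S^{2k}=\E\langle t_S(W_1\cdots W_{2k})\rangle$. By Step 2 this is, up to $o(1)$, the probability that the route $S$ splits $2k$ replicas into classes of even size. In particular, $\E(1-z_S^2)=\Prob(q_S<1/2)+o(1)$. The fraction in Eq.~(\ref{eq:cav}) lies between $1-z_S^2$ and $(1-z_S^2)/(1-\theta^2)$, and $e_S=\theta$ forces $\E z_S^2\to0$. This proves (ii).

Suppose that $\Prob(q_S>1/2,\ q_{S'}<1/2)\to0$ along a subsequence. Then, for each fixed $k$ and with probability tending to one, every class of $S'$ is a union of classes of $S$. Hence $\E z_S^{2k}\le\E z_{S'}^{2k}+o(1)$ for all $k$, and Eq.~(\ref{eq:cav}) gives $e_S\ge e_{S'}$. This proves (iii), and with it Theorem~\ref{thm:states}.

\section{Explicit solutions}

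\begin{proof}[Proof of Corollary~\ref{cor:shared}]
Here $\kappa=2$. Taking all $m_j=1$ gives $\cP(B)\le f(B)$ for every $B$. Let $B$ maximize $f$. For $U\subset B^c$, the inequality $f(B\cup U)\le f(B)$ reads
\[
\alpha g\sum_{S\subset B\cup U,\ S\not\subset B}\Lambda_S\le s(U)\ln2 .
\]
The law $\nu(u)\propto e^{-\beta(1-u)}$ has relative entropy $g-\beta\E_\nu(1-u)\le g$. Used on every free path, it is therefore admissible, and $G(\nu)=f(B)$. By Lemma~\ref{lem:dual}, $\max\cP=\max f$. Since $\cP\le f$, a near maximizer of $\cP$ is also a near maximizer of $f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
The routes contained in a set $U$ are $S_1,\dots,S_i$, where $\{1,\dots,i\}$ is the longest initial segment in $U$. Write $e_j=e_{S_j}$.

(a) We have $\sum_{j\le i}\Lambda_j<\sum_{j\le i}s_j$ for $0<i<J$. The stated constant vector is thus feasible, and only $\emptyset$ and possibly $[J]$ are tight. By convexity of $I$, it is optimal already under the single constraint $U=[J]$. Now apply Theorem~\ref{thm:states}(i) and (ii).

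(b) The stated vector is feasible because $\alpha\Lambda_jI(e_j)\le s_j\ln2$ for every $j$. The numbers $m_j=\beta^{-1}\tanh^{-1}e_j$ lie in $(0,1]$ and are nondecreasing. Using $\ln\cosh(\beta m_j)=\beta m_je_j-I(e_j)$, we find
\[
\cP(\emptyset,m)=\sum_j\Bigl[\alpha\beta\Lambda_je_j+\frac{s_j\ln2-\alpha\Lambda_jI(e_j)}{m_j}\Bigr].
\]
Each numerator vanishes unless $m_j=1$. So $\cP(\emptyset,m)$ equals the objective of Eq.~(\ref{eq:lin}) at $\mathbf e$, and $\mathbf e$ is optimal. We have $e_1<\dots<e_k<\theta$, and $e_j=\theta$ for $j>k$. Theorem~\ref{thm:states}(ii) gives $\Prob(X\le k)\to1$ and bounds the probabilities of $X=0$ and $X=k$ from below. Theorem~\ref{thm:states}(iii) does the same for the intermediate values.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Lecun} A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, and Y. LeCun, The loss surfaces of multilayer networks, arXiv:1412.0233.
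\bibitem{Chau} P. Chaudhari and S. Soatto, On the energy landscape of deep networks, arXiv:1511.06485.
\bibitem{HG} H. Huang and A. Goudarzi, Random active path model of deep neural networks with diluted binary synapses, arXiv:1705.00850.
\bibitem{REM} B. Derrida, Phys. Rev. B \textbf{24}, 2613 (1981).
\bibitem{GREM} B. Derrida, J. Physique Lett. \textbf{46}, 401 (1985).
\bibitem{BK1} E. Bolthausen and N. Kistler, Ann. Appl. Probab. \textbf{16}, 1 (2006); Stochastic Process. Appl. \textbf{119}, 2357 (2009).
\bibitem{BK2} E. Bolthausen and N. Kistler, J. Math. Phys. \textbf{49}, 125205 (2008).
\bibitem{BK3} E. Bolthausen and N. Kistler, A quenched large deviation principle and a Parisi formula for a Perceptron version of the GREM, arXiv:1011.5686.
\bibitem{KS} N. Kistler and G. Sebastiani, On a nonhierarchical generalization of the Perceptron GREM, arXiv:2106.07279.
\bibitem{DM} C. De Dominicis and P. Mottishaw, J. Phys. A \textbf{20}, L1267 (1987).
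\bibitem{Sourlas} N. Sourlas, Nature \textbf{339}, 693 (1989).
\bibitem{Saakian} D. B. Saakian, Diluted generalized random energy model, arXiv:cond-mat/9709238.
\bibitem{Merhav} N. Merhav, The generalized random energy model and its application to the statistical physics of ensembles of hierarchical codes, arXiv:0712.4209.
\bibitem{OTT} T. Obuchi, K. Takahashi, and K. Takeda, Replica symmetry breaking, complexity and spin representation in the generalized random energy model, arXiv:1007.1531.
\bibitem{Yoshino} H. Yoshino, From complex to simple: hierarchical free-energy landscape renormalized in deep neural networks, arXiv:1910.09918.
\bibitem{CIM} H.-B. Chen, V. Issa, and J.-C. Mourrat, Free energy of non-convex multi-species spin glasses with centered Ising spins, arXiv:2606.16636.
\bibitem{ALMP} P. M. Aronow, P. Lopatto, E. Marinari, and G. Parisi, The local overlap law for the Edwards--Anderson model in high dimension, arXiv:2612.47098.
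\bibitem{OAI} OpenAI, The M\'ezard--Parisi formula for diluted spin glasses, preprint (2026), github.com/openai/math.
\bibitem{Pan} D. Panchenko, The M\'ezard--Parisi formula, arXiv:2610.39545.
\bibitem{Trevisan} L. Trevisan, SIAM J. Comput. \textbf{41}, 1769 (2012).
\bibitem{BSS} A. S. Bandeira, A. Singer, and D. A. Spielman, SIAM J. Matrix Anal. Appl. \textbf{34}, 1611 (2013).
\end{thebibliography}

\end{document}
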